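# Loop Series for the Determinant without Fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernyak and Chertkov used Berezin integrals to expand the determinant of a square matrix with a symmetric pattern of zeros into a finite series over generalized loops. The expansion is built around any solution of the Gaussian Belief Propagation (BP) equations at which the BP estimate is defined. We derive the same series, term by term, from the permutation formula for the determinant. The fixed points and transpositions of a permutation are generated by averaging over independent two-valued edge variables of zero mean. Writing this average as a sum gives the series, and the BP equations state precisely that terms with a loose end vanish. The derivation also corrects a sign in the original weights, which affects cycles of odd length.

---

Belief Propagation (BP) computes the partition function of a graphical model exactly on a tree and gives an estimate on other graphs. For binary models, the Loop Calculus of Chertkov and Chernyak [1] expresses the error of this estimate as a finite sum over generalized loops, i.e., subgraphs without nodes of valence one. Sudderth, Wainwright and Willsky [2] rederived that sum by an elementary expansion in centered variables.

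For Gaussian models [3,4] the quantity to be estimated is a determinant. Its Loop Series was found by Chernyak and Chertkov [5]. They start from a Berezin integral, move the fermions to the edges by a Hubbard–Stratonovich transformation, and split each edge factor into four states. They then compute the determinant and the inverse of a matrix at every node, and use Wick's theorem to show that oriented cycles cannot meet. We know of no other published proof of this series.

Several related results are available. The companion paper [6] expands the determinant over disjoint oriented cycles, with monomer-dimer partition functions as coefficients. Loop sums for matching problems, with the node weight "one minus the valence", appear in [7–9], and [8] connects them to the Ihara–Bass formula through an average over random signs. The matching Loop Series cannot simply be inserted into the expansion of [6], because a BP solution on the full graph generally ceases to be one when cycles are deleted. For walk-summable models, Johnson, Chernyak and Chertkov [10] express the correction to BP as a non-backtracking determinant. A derivation along that line would need this determinant identity, followed by an evaluation of its minors.

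The proof given here uses only the definition of the determinant and the first two moments of a two-valued variable. Two of its ideas are borrowed. Sorting permutations by their cycles is classical [11]. Writing a monomer-dimer partition function as the average of a product of linear forms is known for Gaussian variables [12,13]. Our contribution is to replace those variables by two-valued ones on the edges, modeled on the two even states of [5]. One average then serves all the cycle-deleted graphs at once, and its summands are already the terms of the Loop Series.

Section I fixes the notation and sorts the permutations. Section II introduces the edge variables, imposes the BP equations, and arrives at the theorem. These two Sections contain the whole proof, and Section III summarizes it. The Appendices compare the weights with those printed in [5], recover the other descriptions of BP given there, and treat non-symmetric patterns of zeros.

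## I. Introduction: Permutation Representation

Let $H$ be a real or complex $N\times N$ matrix. As in [5], we assume that $H_{ab}\neq0$ if and only if $H_{ba}\ne0$. The graph $\mathcal G$ has the node set $\mathcal G_0=\{1,\dots,N\}$, and its edge set $\mathcal G_1$ consists of the pairs $\{a,b\}$ with $a\ne b$ and $H_{ab}\neq0$. For such a pair we write $a\sim b$.

A *subgraph* $C$ is specified by a set of edges $C_1\subseteq\mathcal G_1$. We denote by $C_0$ the set of their ends, and by $q_a(C)$ the valence of $a$ in $C$. The set $GL(\mathcal G)$ of *generalized loops* consists of the non-empty subgraphs with no node of valence one.

The set $DOC(C)$ consists of all collections $C'$ of node-disjoint oriented cycles of length at least three in $C$, including the empty collection. We write $\deg(C')$ for the number of cycles, and $(c,d)\in C'$ if $C'$ contains the arrow from $c$ to $d$.

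Consider a non-zero term of
$$\det H=\sum_\sigma \operatorname{sgn}(\sigma)\prod_c H_{\sigma(c)c}.$$
The cycles of $\sigma$ of length at least three form some $C'\in DOC(\mathcal G)$. Its transpositions form a matching $M$, i.e., a set of disjoint edges, on the remaining nodes. All other nodes are fixed. A cycle of length $\ell$ has sign $(-1)^{\ell-1}$, so
$$
\det H=\sum_{C'\in DOC(\mathcal G)}w(C')\,Z_{\rm MD}(\mathcal G_0\setminus C'_0),
\qquad
w(C')=(-1)^{\deg(C')}\prod_{(c,d)\in C'}(-H_{dc}). \tag{1}
$$
Here, for $U\subseteq\mathcal G_0$, the monomer-dimer partition function is
$$
Z_{\rm MD}(U)=\sum_{\substack{M\ \text{matching}\\ M_0\subseteq U}}\ \prod_{\{a,b\}\in M_1}(-H_{ab}H_{ba})\prod_{a\in U\setminus M_0}H_{aa}. \tag{2}
$$
Equation (1) also appears as Eq. (23) of [6].

## II. Edge Variables, Belief Propagation and Loop Series

Subsection A writes Eq. (2) as an average that depends on free parameters, called the gauge. Subsection B identifies the gauges in which loose ends have zero weight. Subsection C writes the average out.

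### A. Gauges and Edge Variables

A *gauge* assigns to each edge $\alpha=\{a,b\}$ two non-zero numbers $\gamma_{ab}$ and $\gamma_{ba}$ such that
$$
k_\alpha=H_{ab}H_{ba}\gamma_{ab}\gamma_{ba}\neq1 .
$$
These conditions say only that the BP equations and the BP estimate, Eqs. (7) and (9) below, have no vanishing denominators.

Put $p_\alpha=k_\alpha/(k_\alpha-1)$, and place on each edge a variable
$$
\xi_\alpha=\begin{cases}1&\text{with weight } p_\alpha\quad\text{(ground state)},\\ k_\alpha&\text{with weight } -p_\alpha/k_\alpha\quad\text{(excited state)}.\end{cases}
$$
Let $\langle\cdot\rangle$ denote the sum over all configurations, each taken with the product of its edge weights. The weights need not be positive. We use only that this finite sum factorizes over the edges, and that on a single edge
$$
\langle1\rangle=p_\alpha\Big(1-\frac1{k_\alpha}\Big)=1,\qquad
\langle\xi_\alpha\rangle=p_\alpha-p_\alpha=0,\qquad
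\langle\xi_\alpha^2\rangle=p_\alpha(1-k_\alpha)=-k_\alpha. \tag{3}
$$

To each node attach the quantity
$$
X_a=H_{aa}+\sum_{b\sim a}\frac{\xi_{\{a,b\}}}{\gamma_{ba}}. \tag{4}
$$
Then, for every $U\subseteq\mathcal G_0$,
$$
\Big\langle\prod_{a\in U}X_a\Big\rangle=Z_{\rm MD}(U). \tag{5}
$$

To prove Eq. (5), expand the product, so that each node $a\in U$ selects either $H_{aa}$ or one of its edges. If some edge is selected by only one of its ends, the term averages to zero by Eq. (3). In the other terms each selected edge is selected by both ends. Since a node selects at most one edge, these terms correspond bijectively to the matchings inside $U$. A matched edge contributes $\langle\xi_\alpha^2\rangle/(\gamma_{ab}\gamma_{ba})=-H_{ab}H_{ba}$, and an unmatched node contributes $H_{aa}$. This is Eq. (2).

### B. Belief-Propagation Gauge

When the excited edges at $a$ are exactly those that belong to a subgraph $C$, the value of $X_a$ is
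$$
X_a(C)=H_{aa}+\sum_{\substack{b\sim a\\ \{a,b\}\in C_1}}H_{ab}H_{ba}\gamma_{ab}+\sum_{\substack{b\sim a\\ \{a,b\}\notin C_1}}\frac1{\gamma_{ba}}. \tag{6}
$$
Denote its ground state value by $D_a=H_{aa}+\sum_{b\sim a}\gamma_{ba}^{-1}$.

The BP equations, Eq. (16) of [5], are
$$
H_{aa}+H_{ab}H_{ba}\gamma_{ab}+\sum_{c\sim a,\ c\neq b}\frac1{\gamma_{ca}}=0
\qquad\text{for all } a \text{ and all } b\sim a. \tag{7}
$$
By Eq. (6), they say exactly that $X_a(C)=0$ whenever $q_a(C)=1$.

Exciting the edge $\alpha=\{a,b\}$ lowers $X_a$ by $(1-k_\alpha)/\gamma_{ba}$. In a BP gauge one such excitation takes $X_a$ from $D_a$ to zero. Hence
$$
D_a=\frac{1-k_{\{a,b\}}}{\gamma_{ba}}\neq0\quad\text{for every } b\sim a,
\qquad X_a(C)=\big(1-q_a(C)\big)D_a. \tag{8}
$$
The BP estimate of the determinant, Eq. (17) of [5], is
$$
Z_{\rm BP}=\prod_{\alpha\in\mathcal G_1}p_\alpha\prod_{a\in\mathcal G_0}D_a. \tag{9}
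$$

### C. Loop Series

Substitute Eq. (5) into Eq. (1) and fix $C'$. The variables on the edges of $C'$ do not occur in $\prod_{a\notin C'_0}X_a$, so their weights sum to one. Record a configuration of the other edges by the subgraph $C$ made of the excited edges together with the edges of $C'$. Every subgraph containing $C'$ arises exactly once. Thus, in any gauge,
$$
\det H=\sum_{C}\ \sum_{C'\in DOC(C)}w(C')\prod_{\alpha\in\mathcal G_1\setminus C'_1}p_\alpha\prod_{\alpha\in C_1\setminus C'_1}\Big(-\frac1{k_\alpha}\Big)\prod_{a\in\mathcal G_0\setminus C'_0}X_a(C), \tag{10}
$$
where $C$ runs over all subgraphs.

Now let $\gamma$ solve the BP equations. The empty subgraph contributes $Z_{\rm BP}$. A node of valence one in $C$ cannot lie on a cycle of $C'$, so it supplies the factor $X_a(C)=0$. Only generalized loops remain.

For a generalized loop, $X_a(C)=D_a$ outside $C_0$, while $D_a\ne0$ on $C_0$ by Eq. (8). Its term in Eq. (10) therefore equals
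$$
Z_{\rm BP}\,(-1)^{\deg(C')}\prod_{(c,d)\in C'}\Big(-\frac1{D_c}\cdot\frac{H_{dc}}{p_{\{c,d\}}}\Big)\prod_{\alpha\in C_1\setminus C'_1}\Big(-\frac1{k_\alpha}\Big)\prod_{a\in C_0\setminus C'_0}\frac{X_a(C)}{D_a},
$$
where we used that exactly one arrow leaves each node of $C'$. This proves the result.

**Theorem (Loop Series of [5], with the sign corrected).** *Let $H$ be a real or complex square matrix with a symmetric pattern of zeros. Let $\gamma$ be any solution of the BP equations (7) with all $\gamma_{ab}\neq0$ and all $k_\alpha\neq1$. Then*
$$
\det H=Z_{\rm BP}\Big(1+\sum_{C\in GL(\mathcal G)}\ \sum_{C'\in DOC(C)}r(C,C')\Big),
\qquad
r(C,C')=(-1)^{\deg(C')}\prod_{a\in C_0}r_a\prod_{\alpha\in C_1}r_\alpha, \tag{11}
$$
*with the node and edge factors*
$$
\begin{aligned}
a\in C_0\setminus C'_0:&\quad r_a=\frac{X_a(C)}{D_a}=1-q_a(C),\\
a\in C'_0:&\quad r_a=-\frac1{D_a},\\
\alpha=\{c,d\}\in C_1\setminus C'_1:&\quad r_\alpha=-\frac1{H_{cd}H_{dc}\gamma_{cd}\gamma_{dc}},\\
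\alpha=\{c,d\},\ (c,d)\in C':&\quad r_\alpha=\frac{H_{dc}}{p_\alpha}=\frac{H_{cd}H_{dc}\gamma_{cd}\gamma_{dc}-1}{H_{cd}\gamma_{cd}\gamma_{dc}}.
\end{aligned} \tag{12}
$$

These are Eqs. (22)–(24) of [5], except that the arXiv version of [5] prints the last factor with the opposite sign. Appendix A shows that the sign in Eq. (12) is the required one, and specifies how the sums in the first printed factor must be read.

## III. Summary and Conclusions

The Loop Series for the determinant is the permutation formula with its cycles of length one and two rewritten through Eq. (5). Each feature of the series has a direct explanation.

- The oriented cycles are disjoint because they are cycles of one permutation, and their signs come from its sign. In [5] these two facts require a cancellation among Wick pairings and a reordering of Grassmann variables.
- The node factors off the cycles are normalized values of the linear expression (4). No matrix has to be attached to a node.
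- The BP equations enter after the exact identity (10), where they remove the loose ends. That the expansion holds in other gauges if all subgraphs are kept was noted in [6].
- The matrix need not be symmetric, positive or invertible, and the BP solution need not be stable. Diagonal elements may vanish, since we never divide by them.

## Appendix A: Comparison with the Printed Weights

Take the $3\times3$ matrix with $H_{aa}=5$ and $H_{ab}=2$ for $a\neq b$, whose determinant is $81$. The gauge $\gamma_{ab}=-1$ solves Eq. (7), since $5-4-1=0$. It gives $k_\alpha=4$, $p_\alpha=4/3$, $D_a=3$ and $Z_{\rm BP}=64$.

The only generalized loop is the triangle. By Eq. (12), the empty $C'$ contributes $(-1)^3(-1/4)^3=1/64$, and each of the two orientations contributes $-(-1/3)^3(3/2)^3=1/8$. The series gives
$$
64\Big(1+\frac1{64}+\frac18+\frac18\Big)=81 .
$$
With the sign printed in [5], each orientation would contribute $-1/8$ and the total would be $49$.

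In general, reversing that sign amounts to negating all off-diagonal elements of $H$, an operation that preserves the BP equations, $Z_{\rm BP}$ and the other three factors. On a bipartite graph all cycles are even, and the two versions agree term by term.

In the first factor of Eq. (24) of [5], the neighbors $a'$ of $a$ are divided according to whether $a'\in C_0$. This must be understood as $\{a,a'\}\in C_1$, as in our Eq. (6) and as the construction in [5] intends. The two conditions differ only when an edge outside $C$ joins two nodes of $C$.

## Appendix B: Variational and Gaussian Forms of the BP Equations

Two further descriptions of BP are given in [5]. Neither is needed for the theorem, and both follow in a few lines.

First, regard the right-hand side of Eq. (9) as a function $Z_0$ of an arbitrary gauge. Wherever $Z_0\neq0$,
$$
\frac{\gamma_{ba}}{Z_0}\frac{\partial Z_0}{\partial\gamma_{ba}}=\frac1{1-k_{\{a,b\}}}-\frac1{\gamma_{ba}D_a}.
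$$
This vanishes exactly when $D_a=(1-k_{\{a,b\}})/\gamma_{ba}$, which is Eq. (7). Among gauges with $Z_0\ne0$, the BP gauges are therefore the stationary points of $Z_0$.

Second, in terms of $m_{ab}=1/\gamma_{ab}$, Eq. (7) becomes
$$
m_{ab}=-\frac{H_{ab}H_{ba}}{H_{aa}+\sum_{c\sim a,\,c\neq b}m_{ca}},
$$
the fixed point equation for the precision messages of Gaussian BP. When all $D_a\ne0$, the Gaussian BP estimate of $1/\det H$ (see Eq. (3) of [10]) is
$$
\prod_{a\in\mathcal G_0}\frac1{D_a}\prod_{\alpha=\{a,b\}\in\mathcal G_1}\frac{D_aD_b}{(D_a-m_{ba})(D_b-m_{ab})-H_{ab}H_{ba}} .
$$
Put $h=H_{ab}H_{ba}$. By Eq. (7), $D_a-m_{ba}=-h\gamma_{ab}$, so the denominator of an edge factor is $h(k_\alpha-1)$. By Eq. (8), its numerator is $h(k_\alpha-1)^2/k_\alpha$. The edge factor is thus $1/p_\alpha$, and the estimate equals $1/Z_{\rm BP}$. This is the reciprocity between the Bose and Fermi estimates found in [5].

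## Appendix C: Non-Symmetric Patterns of Zeros

Suppose that for some pairs exactly one of $H_{ab}$ and $H_{ba}$ is non-zero. Include these pairs in $\mathcal G_1$ as *one-way* edges. Give them no variables $\gamma$ or $\xi$, omit them from Eqs. (4), (6), (7) and from $D_a$, and set $p_\alpha=1$ on them.

Equation (1) is unchanged, and Eq. (5) still holds because a one-way edge has zero weight in Eq. (2). Equation (10) follows as before, with the sum restricted to the pairs $(C,C')$ in which every one-way edge of $C$ belongs to $C'$. In these pairs a node outside $C'_0$ meets only two-way edges of $C$, so the BP equations again remove the loose ends.

To divide by $D_a$, assume that $H_{aa}\ne0$ at each non-isolated node whose edges are all one-way. Then Eqs. (11) and (12) hold around any BP gauge on the two-way edges. A one-way edge has the factor $r_\alpha=H_{dc}$ if $(c,d)\in C'$, and $r_\alpha=0$ if $\alpha\in C_1\setminus C'_1$.
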